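\documentclass{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algorithmic}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\St}{\mathrm{St}}
\newcommand{\sym}{\mathrm{sym}}
\newcommand{\grad}{\mathrm{grad}}
\newcommand{\Proj}{\mathrm{Proj}}
\newcommand{\clip}{\mathrm{clip}}
\newcommand{\Sample}{\mathsf{Sample}}
\newcommand{\Track}{\mathsf{Track}}
\newcommand{\nm}[1]{\|#1\|}

\title{\LARGE\bf Decentralized Non-convex Optimization with Orthogonal Constraints in Linear Time}
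\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An unconstrained gradient step on a $d\times r$ matrix takes $\cO(dr)$ operations. Under an orthogonality constraint it takes $\cO(dr^2)$, or $\cO(dr^{\omega-1})$ with fast matrix multiplication, and retraction-free methods pay the same order. We show that this superlinear dependence on the dimension can be removed. Our method, \textbf{D}ecentralized \textbf{L}anding with \textbf{P}roduct \textbf{T}racking (DLPT), starts from a sparse point such as the identity and keeps the $\cO(\epsilon^{-2})$ iteration count. In the cost of an iteration, $r$ is replaced by the squared distance from the starting point, up to a logarithm. For fixed problem constants, DLPT finds an $\epsilon$-stationary point with $\cO(dr\,\epsilon^{-2.76})$ operations, uniformly in $d$ and $r$. With stochastic gradients the total is $\cO(dr\,\epsilon^{-4})$, or $\cO(dr\,\epsilon^{-3})$ under mean-square smoothness. These are the costs of the optimal unconstrained methods, and we prove matching oracle lower bounds on the Stiefel manifold. Under a local P\L{} condition, DLPT converges linearly, and the condition number no longer multiplies the cost of a full matrix product.
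\end{abstract}

\section{Introduction}

We consider $n$ agents that cooperate over a network to solve
\begin{equation}\label{eq:problem}
\begin{aligned}
\min_{x_1,\ldots,x_n\in\R^{d\times r}}\ &\frac1n\sum_{i=1}^n f_i(x_i)\\
\text{s.t.}\ \ &x_1=\cdots=x_n\in\St(d,r),
\end{aligned}
\end{equation}
where $\St(d,r)\triangleq\{x\mid x^\top x=I_r\}$ is the Stiefel manifold. The function $f_i$ is smooth, possibly non-convex, and known only to agent $i$. We write $f\triangleq\frac1n\sum_if_i$.

First-order methods reach a Riemannian gradient of norm $\epsilon$ in $\cO(\epsilon^{-2})$ iterations, with no explicit dependence on $d$ or $r$ \cite{boumal,drgta}. In this respect the constraint is harmless. Its price is in the arithmetic: a retraction takes $\cO(dr^2)$ operations, whereas the variable has only $dr$ entries.

This price motivates the landing algorithm \cite{ablin22,ablin24} and its decentralized version DRFGT, due to Sun, Chen, Garcia and Shahrampour \cite{sun}. These methods replace factorizations by products such as $x^\top x$ and $x^\top\nabla f(x)$. Products suit modern hardware better, but their order of cost is the same. Methods with cheaper steps exist, but the guarantees known to us lose a power of the dimension in the number of steps. This leaves the question behind retraction-free optimization open, even for one agent:

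\begin{quote}
\emph{Can orthogonality be enforced in time linear in $dr$, without increasing the order of the number of gradient evaluations?}
\end{quote}

We answer yes, under the usual dimension-free smoothness assumptions. Two observations lead to the algorithm. First, write $x=x_0+e$ with $x_0$ sparse. Products with $x_0$ are cheap, and the error in sampling a product with $e$ depends on the size of $e$ rather than on $r$. Second, the factors move slowly, so their products can be updated on dyadic time scales. Doubling the time scale halves the number of updates and quadruples the number of samples in each. If $k\times k$ matrices are multiplied in $\cO(k^\omega)$ operations, quadrupling the samples multiplies the cost by $4^{\omega-2}$. For $\omega<5/2$ this factor is below $2$, so the cheapest updates dominate the total.

\begin{table*}[t]
\caption{Order of the total work to reach gradient norm $\epsilon$, for a fixed network and fixed $L,\Delta,\nu$. Each oracle reply is charged $dr$. The first row uses mini-batches and fast multiplication. We take $\omega=2.376$.}
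\label{tab:summary}
\centering
\begin{tabular}{lccc}
\toprule
& Exact gradients & Bounded variance & Mean-square smooth\\
\midrule
One retraction or landing step per iteration & $dr^{\omega-1}\epsilon^{-2}$ & $dr\,\epsilon^{-4}+dr^{\omega-1}\epsilon^{-2}$ & $dr\,\epsilon^{-3}+dr^{\omega-1}\epsilon^{-2}$\\
DLPT (\textbf{this paper}) & $dr\,\epsilon^{-2.76}$ & $dr\,\epsilon^{-4}$ & $dr\,\epsilon^{-3}$\\
Lower bound on $\St(d,r)$, large $r$ (\textbf{this paper}) & -- & $dr\,\epsilon^{-4}$ & $dr\,\epsilon^{-3}$\\
\midrule
No constraint \cite{ghadimi,spider,arjevani} & $dr\,\epsilon^{-2}$ & $dr\,\epsilon^{-4}$ & $dr\,\epsilon^{-3}$\\
\bottomrule
\end{tabular}
\end{table*}

\subsection{Contributions}

Let $L$ bound the gradients and their Lipschitz constants, and let $\Delta$ bound the initial objective gap.

\begin{itemize}
\item DLPT takes $\cO(L\Delta/\epsilon^2)$ iterations. Up to a logarithm, the amortized cost of its linear algebra is
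\[
\cO\big(dr\cdot\min\{r,R^2\}^{\omega-2}\big)
\]
per iteration, where $R\le1+\Delta/\epsilon$ measures the distance traveled (Theorem \ref{thm:global}). If the relevant sublevel set has bounded radius, an iteration takes nearly linear time at every accuracy. To our knowledge, this is the first method for general smooth objectives on $\St(d,r)$ whose total work is linear in $dr$.
\item In both standard stochastic models, the linear algebra costs asymptotically less than reading the gradients, for all $d$ and $r$ (Corollary \ref{cor:free}). The resulting work is optimal in high dimension (Theorem \ref{thm:lower}). Table \ref{tab:summary} gives a comparison.
\item Under a local Polyak-\L{}ojasiewicz (P\L) condition with condition number $\kappa$, the error is halved every $\cO(\kappa)$ iterations. Each halving costs $\cO(1)$ full products and $\cO(\kappa)$ of the cheap iterations above (Theorem \ref{thm:pl}).
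\end{itemize}

The scope of these results is as follows. They count operations in real arithmetic, with large constants. The gain occurs when $R^2\ll r$. If the iterates travel a distance of order $\sqrt r$, we only recover the usual cost. The best exponents need fast multiplication. With schoolbook multiplication the work is still linear in $dr$, with a larger power of $1/\epsilon$.

\section{Related Literature}

\subsection{Optimization on Manifolds}

The $\cO(\epsilon^{-2})$ rate is proved in \cite{boumal} for Riemannian gradient descent and in \cite{ablin24} for landing. Stochastic and variance-reduced variants appear in \cite{ablin24,rgr}. Our search direction has the form of the infeasible direction of Gao, Liu and Yuan \cite{gao}. All of these methods perform a full product or factorization in each iteration.

There are three main ways to make an iteration cheaper. If the gradient has low rank, so does the Cayley update \cite{wen}. We make no rank assumption. Coordinate and random submanifold methods \cite{shalit,han} move in a small part of the tangent space, and their iteration bounds grow with the dimension. Closest to our aim is the sketched landing method of Goyens, Mataigne and Absil \cite{goyens}, which inserts unbiased sketches into the landing directions for the generalized Stiefel manifold \cite{vary}. Those sketches act on the iterate itself, whose squared Frobenius norm is about $r$, and we know of no dimension-free guarantee for them.

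\subsection{Decentralized Extensions of Riemannian Optimization}

DRGTA \cite{drgta} combines retractions with gradient tracking. DESTINY \cite{destiny} and DRFGT \cite{sun} avoid retractions, and \cite{sun} also proves a linear rate under a local P\L{} condition. Later retraction-free methods include a version of EXTRA \cite{extra} and a parameter-free stochastic method \cite{plados}. In each of them, every agent forms full matrix products at every step. The network part of DLPT is standard. It uses gradient tracking \cite{next,qu} and Chebyshev-accelerated gossip \cite{scaman}. Unlike DRFGT, it takes several gossip rounds per iteration.

\subsection{Randomized and Lazy Linear Algebra}

We use the sampled matrix product of Drineas, Kannan and Mahoney \cite{dkm}. Summing estimates over a binary tree is familiar from continual counting \cite{dwork} and from the difference estimators of \cite{wz}. Carmon, Jambulapati, Jin and Sidford \cite{carmon} use multiscale sketches to maintain the product of a fixed matrix with a slowly moving vector. Our tracker applies that idea to two moving matrices. Amortizing lazy updates through fast multiplication is central to \cite{cls}. Our contribution is the amortized bound for $\omega<5/2$, together with a landing scheme that tolerates product errors proportional to its step length.

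\section{Preliminaries}

\subsection{Notations}

We write $\nm{\cdot}$ for the Frobenius norm, $\langle\cdot,\cdot\rangle$ for its inner product and $\nm{\cdot}_2$ for the spectral norm. We set $\sym(A)\triangleq(A+A^\top)/2$ and $J\triangleq\one\one^\top/n$. A bar denotes the average over agents. The map $\clip_a$ is the projection onto the Frobenius ball of radius $a$ about zero. For $x$ of full column rank, $\Proj_\St(x)\triangleq x(x^\top x)^{-1/2}$.

We fix $\omega\in(2,3]$ such that two $k\times k$ matrices can be multiplied in $\cO(k^\omega)$ operations, and put $\beta\triangleq\omega-2$. One may take $\omega=2.376$ \cite{cw}. Unless stated otherwise, constants in $\cO(\cdot)$ depend only on this multiplication algorithm.

\subsection{Optimization on the Stiefel Manifold}

For any $x,g\in\R^{d\times r}$, define
\[
N(x)\triangleq x^\top x-I_r,\qquad T_x(g)\triangleq g-x\,\sym(x^\top g).
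\]
For $z\in\St(d,r)$, the map $T_z$ is the orthogonal projector onto the tangent space, and $\grad f(z)\triangleq T_z(\nabla f(z))$. The gradient used in \cite{sun} has the same norm up to a factor of $2$. A landing step combines the direction $-T_x(\nabla f(x))$, which reduces the objective, with the direction $-xN(x)$, which restores feasibility.

\subsection{Technical Assumptions}

\begin{assumption}[Network]\label{as:net}
A communication round multiplies by a symmetric, doubly stochastic matrix $W$ supported on the network, with $\sigma_W\triangleq\nm{W-J}_2<1$.
\end{assumption}

\begin{assumption}[Smoothness]\label{as:smooth}
Each $\nabla f_i$ is $L$-Lipschitz on $\R^{d\times r}$, and $\nm{\nabla f_i(z)}\le L$ for $z\in\St(d,r)$.
\end{assumption}

The analysis of DRFGT also works with the maximum of these two constants.

\begin{assumption}[Initialization]\label{as:init}
All agents start at a point $x_0\in\St(d,r)$ with $\cO(d)$ nonzero entries.
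\end{assumption}

The first $r$ columns of $I_d$ are always such a point.

\begin{assumption}[Gradient Oracle]\label{as:oracle}
Agent $i$ has one of the following oracles.
\begin{itemize}
\item[(G1)] It returns $\nabla f_i(x)$.
\item[(G2)] It draws an independent sample $\xi$ and returns an unbiased estimate $\nabla f_i(x;\xi)$ with $\E\nm{\nabla f_i(x;\xi)-\nabla f_i(x)}^2\le\nu^2$, where $\nu>0$.
\item[(G3)] As in (G2), but a sample may be used at two points, and $\E\nm{\nabla f_i(x;\xi)-\nabla f_i(x';\xi)}^2\le L^2\nm{x-x'}^2$.
\end{itemize}
\end{assumption}

For example, take trace regression losses $\phi(\langle A,x\rangle)$ with $\nm{A}\le1$ and with $\phi,\phi',\phi''$ bounded. Then $L$, $\nu$ and the objective gap are bounded independently of $d$ and $r$. A sample gradient costs $\cO(dr)$ and may have full rank.

The next assumption is used only in Section \ref{sec:pl}.

\begin{assumption}[Local Riemannian P\L]\label{as:pl}
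There are $f^*\in\R$, $\mu\in(0,L]$ and $\Delta\in(0,L^2/\mu]$ such that $f(x_0)-f^*\le\Delta$ and
\[
0\le f(z)-f^*\le\frac1{2\mu}\nm{\grad f(z)}^2
\]
for all $z\in\St(d,r)$ with $\nm{z-x_0}\le4\sqrt{\Delta/\mu}$.
\end{assumption}

\subsection{The Cost Model and the Optimality Condition}

Real arithmetic operations, square roots, comparisons and uniform random draws have unit cost. The \emph{overhead} of an agent counts all its operations except those that form and average gradient estimates or combine received messages. Its \emph{work} is the overhead plus $dr$ for each oracle reply and each received message. Both quantities are averaged over the agents.

\begin{definition}\label{def:sol}
Let $\Delta\ge f(x_0)-\min_{\St(d,r)}f$. The matrices $x_1,\ldots,x_n$ form an \emph{$\epsilon$-solution} if there is $z\in\St(d,r)$ with
\begin{gather*}
\max_i\nm{x_i-z}\le\epsilon/L,\qquad\nm{\grad f(z)}\le\epsilon,\\
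f(z)\le f(x_0)+\Delta.
\end{gather*}
\end{definition}

The last condition excludes stationary points far above the starting value. All iterates and outputs below are explicit $d\times r$ matrices. Note that \cite{sun} measures the squared gradient norm, so its $\cO(1/\epsilon)$ is our $\cO(\epsilon^{-2})$.

\section{Main Results}

We first show how to maintain a slowly changing matrix product. We then describe DLPT, prove that it is safe, and derive its global and local guarantees.

\subsection{Tracking a Matrix Product}\label{sec:track}

Every product $AB$ below has shape $(r\times d)(d\times r)$ or $(d\times r)(r\times r)$. Fix $p\in(0,1/e]$ and let $\lambda\triangleq\ln(1/p)$.

For a tolerance $t>0$, the routine $\Sample(A,B;t)$ sets
\[
s=\big\lceil6\lambda\nm{A}^2\nm{B}^2/t^2\big\rceil .
\]
If $s\ge r$, it returns $AB$. Otherwise, let $a_j$ be the columns of $A$ and $b_j^\top$ the rows of $B$. The routine draws $s$ independent indices with probabilities $\pi_j\propto\nm{a_j}\nm{b_j}$ and returns the average of the corresponding matrices $a_jb_j^\top/\pi_j$. If all the weights vanish, it returns zero.

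\begin{lemma}[Sampled Product, after \cite{dkm}]\label{lem:sample}
With probability at least $1-p$, we have $\nm{\Sample(A,B;t)-AB}\le t$. The call takes $\cO(dr\min\{r,1+s\}^\beta)$ operations.
\end{lemma}

Now let pairs $(A_k,B_k)$, $0\le k<K$, arrive one at a time. Each pair may depend on all earlier outputs. For $k\ge1$, let $2^{\ell(k)}$ be the largest power of two dividing $k$, and put $k^-\triangleq k-2^{\ell(k)}$. A \emph{tracker with tolerance $\tau$} returns $C_0=A_0B_0$ and then
\begin{equation}\label{eq:tracker}
\begin{aligned}
C_k=C_{k^-}&+\Sample(A_k-A_{k^-},B_k;\,t_{\ell(k)})\\
&+\Sample(A_{k^-},B_k-B_{k^-};\,t_{\ell(k)}),
\end{aligned}
\end{equation}
where $t_\ell\triangleq\tau/(4(\ell+1)^2)$. We write $C_k=\Track(A_k,B_k)$. The index $(k+1)^-$ lies in the chain $k,k^-,(k^-)^-,\ldots,0$, so it suffices to store $\cO(\log 2K)$ matrices.

\begin{theorem}[Product Tracking]\label{thm:track}
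If all calls to $\Sample$ meet their tolerances, then $\nm{C_k-A_kB_k}\le\tau$ for all $k$. Moreover, suppose that $\nm{A_k},\nm{B_k}\le R$ for all $k$, and let
\[
V\triangleq\frac1{K\tau^2}\sum_{k=1}^{K-1}\big(\nm{A_k-A_{k-1}}^2+\nm{B_k-B_{k-1}}^2\big).
\]
Then the number of operations after the initial product is $\cO(Kdr^{\omega-1})$, and it is also
\begin{align*}
&\cO\big(Kdr\,[1+(\lambda R^2V)^\beta]\big)&&\text{if }\omega<5/2,\\
&\cO\big(Kdr\,[1+\lambda R^3\sqrt V\tau^{-1}\log^4 2K]\big)&&\text{if }\omega=3.
\end{align*}
\end{theorem}

When the increments are of order $\tau$, we have $V=\cO(1)$. The bound per update for $\omega<5/2$ then contains no power of $1/\tau$ or of $K$. By contrast, sampling each product afresh calls for a number of samples proportional to $\tau^{-2}$.

\subsection{Decentralized Landing with Product Tracking}

The algorithm and the lemmas are written for $L=1$. The general case follows by dividing $f_i,\Delta,\nu,\mu,\epsilon$ by $L$. Fix $\eta\triangleq10^{-3}$. We use step lengths $\delta_k$ and tolerances $\tau_k$ that satisfy
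\begin{equation}\label{eq:steps}
0<0.99\,\delta_k\le\delta_{k+1}\le\delta_k\le\eta,\qquad\tau_k\triangleq\eta\delta_k .
\end{equation}

Let $P_t$ be the Chebyshev polynomial of degree $t$, and set $Q\triangleq P_t(W/\sigma_W)/P_t(1/\sigma_W)$, or $Q\triangleq W$ if $\sigma_W=0$. Then $Q$ is symmetric, $Q\one=\one$, and multiplication by $Q$ takes $t$ rounds. Since $P_t(1/\sigma_W)\ge\frac12(1+\sqrt{1-\sigma_W})^t$, a degree
\begin{equation}\label{eq:tmix}
t=t_W=\cO\big(\log(2n)/\sqrt{1-\sigma_W}\big)
\end{equation}
gives $\nm{Q-J}_2\le\eta/n$. By Cauchy-Schwarz,
\begin{equation}\label{eq:rows}
\sum_j|(Q-J)_{ij}|\le\eta/\sqrt n\qquad\text{for all }i.
\end{equation}

\begin{algorithm}[t]
\caption{Decentralized Landing with Product Tracking}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $x_0$, horizon $K$, step lengths $\delta_k$.
\STATE Set $x_{i,0}=x_0$, $p=1/(400nK)$, $m=\lceil\log_2(1/\delta_0)\rceil$. Each agent keeps four trackers, with tolerance at most $\tau_k$ at iteration $k$.
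\FOR{$k=0,\ldots,K-1$, at every agent $i$}
\STATE Form an estimate $h_{i,k}$ of $\nabla f_i(x_{i,k})$.
\STATE If $k=0$, set $y_{i,0}=\sum_j(Q^m)_{ij}h_{j,0}$. Otherwise set
\[
y_{i,k}=\textstyle\sum_jQ_{ij}(y_{j,k-1}+h_{j,k}-h_{j,k-1}).
\]
\STATE Set $g_{i,k}=\clip_1(y_{i,k})$, $e_{i,k}=x_{i,k}-x_0$, and
\begin{align*}
S_{i,k}&=\sym\big(x_0^\top g_{i,k}+\Track_1(e_{i,k}^\top,g_{i,k})\big),\\
M_{i,k}&=2\,\sym(x_0^\top e_{i,k})+\Track_2(e_{i,k}^\top,e_{i,k}),\\
v_{i,k}&=g_{i,k}-x_0S_{i,k}-\Track_3(e_{i,k},S_{i,k}),\\
w_{i,k}&=x_0M_{i,k}+\Track_4(e_{i,k},M_{i,k}).
\end{align*}
\STATE Set $u_{i,k}=\clip_{\delta_k}(\eta v_{i,k})$ and
\[
x_{i,k+1}=\textstyle\sum_jQ_{ij}\big(x_{j,k}-u_{j,k}-\frac12w_{j,k}\big).
\]
\ENDFOR
\end{algorithmic}
\end{algorithm}

In Algorithm \ref{alg}, the matrix $v_{i,k}$ approximates $T_{x_{i,k}}(g_{i,k})$ and $w_{i,k}$ approximates $x_{i,k}N(x_{i,k})$. By Assumption \ref{as:init}, the overhead outside the trackers is $\cO(dr)$ per iteration. The initial products are zero because $e_{i,0}=0$.

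\subsection{Safety and Descent Analysis}\label{sec:safe}

We analyze the \emph{corrected run}, in which any output of $\Sample$ that misses its tolerance is replaced by the exact product. There are at most $8nK$ calls. Given the past, each misses with probability at most $p$. Hence the actual and corrected runs coincide with probability at least $1-1/50$.

The three statements in this subsection concern the corrected run. They assume $L=1$, Assumptions \ref{as:net}--\ref{as:init} and \eqref{eq:steps}.

\begin{proposition}[Safety]\label{prop:safe}
For any gradient estimates and all $i,k$,
\begin{equation}\label{eq:inv}
\nm{x_{i,k}-\bar x_k}\le2\tau_k,\qquad\nm{N(\bar x_k)}\le64\tau_k .
\end{equation}
Moreover, $\nm{x_{i,k+1}-x_{i,k}}\le2\delta_k$, and the points $z_k\triangleq\Proj_\St(\bar x_k)$ satisfy
\begin{equation}\label{eq:shadow}
\nm{x_{i,k}-z_k}\le66\tau_k,\qquad\nm{z_{k+1}-z_k+\bar u_k}\le\delta_k/4 .
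\end{equation}
\end{proposition}

The points $z_k$ are never computed. The normal errors in $\bar x_k$ are of first order in $\delta_k$, and they could overwhelm the decrease of $f(\bar x_k)$. We therefore measure progress by $f(z_k)$.

Let $\zeta_{i,k}\triangleq h_{i,k}-\nabla f_i(x_{i,k})$ be the local estimation error.

\begin{lemma}[Gradient Tracking]\label{lem:gt}
Suppose that
\begin{equation}\label{eq:noise}
\E\nm{\zeta_{i,k}}^2\le n\delta_k^2,\qquad\E\nm{\bar\zeta_k}^2\le\delta_k^2
\end{equation}
for all $i,k$. Then $\E\nm{g_{i,k}-\nabla f(z_k)}^2\le9\delta_k^2$. With exact gradients, this bound holds without the expectation.
\end{lemma}

\begin{lemma}[Descent]\label{lem:descent}
Let $E_k\triangleq\frac1n\sum_i\nm{g_{i,k}-\nabla f(z_k)}$. Then
\[
f(z_{k+1})\le f(z_k)-\tfrac34\delta_k\nm{\grad f(z_k)}+2\delta_kE_k+254\delta_k^2 .
\]
\end{lemma}

\subsection{Global Convergence of DLPT}\label{sec:global}

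Take a constant step length $\delta$ and trackers with tolerance $\eta\delta$. Still in units where $L=1$, we form $h_{i,k}$ as follows.
\begin{itemize}
\item[(G1)] Use the exact gradient.
\item[(G2)] Average $\lceil\nu^2/(n\delta^2)\rceil$ fresh samples.
\item[(G3)] Use the recursive estimator of \cite{sarah,spider} with period $q=\lceil\nu/\delta\rceil$. If $q$ divides $k$, average $b_1=\lceil2\nu^2/(n\delta^2)\rceil$ fresh samples. Otherwise, add to $h_{i,k-1}$ the average of $\nabla f_i(x_{i,k};\xi)-\nabla f_i(x_{i,k-1};\xi)$ over $b_2=\lceil8q/n\rceil$ fresh samples.
\end{itemize}
The agents output their iterates at a common index, drawn uniformly from $\{0,\ldots,K-1\}$ and independently of the run.

\begin{theorem}[Global Convergence in Linear Time]\label{thm:global}
Let Assumptions \ref{as:net}--\ref{as:oracle} hold. Let $\Delta\ge f(x_0)-\min_{\St(d,r)}f$ and $0<\epsilon\le\min\{L,\sqrt{L\Delta}\}$. Define
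\begin{align*}
D&\triangleq\max\{\nm{z-x_0}: z\in\St(d,r),\ f(z)\le f(x_0)+\Delta\},\\
R&\triangleq1+\min\{D,\Delta/\epsilon\}.
\end{align*}
Run DLPT with $\delta=10^{-6}\epsilon/L$ for
\[
K=\lceil100\Delta/(\delta\epsilon)\rceil=\cO(L\Delta/\epsilon^2)
\]
iterations. It uses $\cO((K+\log(2L/\epsilon))\,t_W)$ communication rounds. The number of oracle calls per agent is
\begin{align*}
&K&&\text{under (G1)},\\
&\cO\Big(K+\frac{L\Delta\nu^2}{n\epsilon^4}\Big)&&\text{under (G2)},\\
&\cO\Big(K+\frac{L\Delta\nu}{n\epsilon^3}+\frac{\nu^2}{n\epsilon^2}\Big)&&\text{under (G3)}.
\end{align*}
With probability at least $0.9$, the output is an $\epsilon$-solution and the overhead is
\begin{align*}
&\cO\big(Kdr\min\{r,R^2\log 2nK\}^{\omega-2}\big)&&\text{if }\omega<5/2,\\
&\cO\big(Kdr\min\{r,R^3(L/\epsilon)\log^5 2nK\}\big)&&\text{if }\omega=3.
\end{align*}
\end{theorem}

The algorithm does not need to know $D$, because the sample sizes adapt to the observed norms.

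\begin{corollary}\label{cor:free}
Fix $L,\Delta,\nu$ and the network, and take $\omega=2.376$. For all $d\ge r\ge1$, with probability at least $0.9$, DLPT finds an $\epsilon$-solution with overhead $\cO(dr\,\epsilon^{-2.76})$. Its work under (G1), (G2) and (G3) is, respectively,
\[
\cO(dr\,\epsilon^{-2.76}),\qquad\cO(dr\,\epsilon^{-4}),\qquad\cO(dr\,\epsilon^{-3}).
\]
The constants do not depend on $d$, $r$ or $\epsilon$.
\end{corollary}

With schoolbook multiplication, the overhead is $dr\,\epsilon^{-6}$ in general and $dr\,\epsilon^{-3}$ for bounded $D$, up to logarithms. A recent preprint \cite{openai} bounds the exponent of matrix multiplication by $9/4$. That bound would replace $2.76$ by any number above $2.5$. We do not use it.

One might suspect that the problem becomes trivial when $r$ is much larger than $1/\epsilon$. The next theorem rules this out by transferring the Euclidean lower bounds of \cite{arjevani}.

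\begin{theorem}[Optimality]\label{thm:lower}
Let $n=1$, $L=3$ and $\Delta=\nu=1$, and let $x_0$ consist of the first $r$ columns of $I_d$. For every sufficiently small $\epsilon$ there is $r_0=\mathrm{poly}(1/\epsilon)$ such that the following holds for $r\ge r_0$ and $d\ge2r$. A randomized algorithm that returns an $\epsilon$-solution with probability at least $0.9$ on every instance needs $\Omega(\epsilon^{-4})$ oracle calls under (G2), and $\Omega(\epsilon^{-3})$ under (G3). Queries outside the manifold are allowed.
\end{theorem}

Since each reply is charged $dr$, the optimal work in this range is $\Theta(dr\,\epsilon^{-4})$ under (G2) and $\Theta(dr\,\epsilon^{-3})$ under (G3).

\subsection{Local Linear Convergence of DLPT Under Local P\L{} Condition}\label{sec:pl}

For a linear rate, we shrink the steps geometrically:
\[
\kappa\triangleq\frac L\mu,\qquad\theta\triangleq1-\frac{\eta}{3\kappa},\qquad\delta_k\triangleq\frac{\eta\sqrt{\mu\Delta}}{L}\,\theta^k .
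\]
Divide the iterations into blocks of length $\lceil3\kappa/\eta\rceil$. At the start of each block, restart the trackers from exact products. Their tolerance is the smallest $\tau_k$ in the block.

\begin{theorem}[Local Linear Convergence]\label{thm:pl}
Let Assumptions \ref{as:net}--\ref{as:init} and \ref{as:pl} hold, with exact gradients and $\omega<5/2$. With probability at least $0.9$, there are $z_k\in\St(d,r)$ such that, for all $i$ and $k\le K$,
\[
f(z_k)-f^*\le\Delta\theta^{2k},\qquad\nm{x_{i,k}-z_k}\le\frac{\sqrt{\mu\Delta}}L\theta^k .
\]
Thus $K=\cO(\kappa\log(2\Delta/\epsilon))$ iterations give a gap of at most $\epsilon\in(0,\Delta]$. On the same event, their overhead is
\[
\cO\Big(\Big[dr^{\omega-1}+\kappa\,dr\big((1+\tfrac\Delta\mu)\log2nK\big)^{\omega-2}\Big]\log\frac{2\Delta}\epsilon\Big).
\]
\end{theorem}

When $\Delta=\cO(\mu)$, halving the gap costs $dr^{\omega-1}+\kappa\,dr$ up to a logarithm. The same number of ordinary landing steps costs $\kappa\,dr^{\omega-1}$.

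\section{Conclusion}

Stationary points under orthogonality constraints can be found in time linear in the size of the variable, with the usual number of gradient evaluations. With stochastic gradients and fixed problem constants, the constraint does not change the order of the work.

We have not determined the optimal power of $1/\epsilon$ for exact gradients. Removing the dependence on $R$ meets the following obstacle. Let $x=\mathrm{diag}(U,I_k)$ with $U$ an orthogonal $k\times k$ matrix, so that $\nm{x-I}^2\le4k$. If the only nonzero block of $g$ is its upper right block $B$, then $T_x(g)$ contains the block $-\frac12B^\top U$. Approximating the Riemannian gradient at distance $R$ therefore includes approximating a matrix product of order about $R^2$. This is not a lower bound for all algorithms. It also remains to be seen whether a tuned version of DLPT is fast in practice, as we report no experiments.

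\section*{Appendix}

Throughout the Appendix $L=1$, except in the proofs of Corollary \ref{cor:free} and Theorem \ref{thm:lower}.

\subsection{Useful Lemmas and Inequalities}

The following facts are standard. Part (d) is the Lipschitz-type inequality of \cite{drgta}.

\begin{lemma}\label{lem:basic}
Let $\nm{x}_2,\nm{x'}_2\le2$ and $\nm{g}\le1$.
\begin{itemize}
\item[(a)] We have
\begin{align*}
\nm{N(x)-N(x')}&\le4\nm{x-x'},\\
\nm{xN(x)-x'N(x')}&\le13\nm{x-x'},\\
\nm{T_x(g)-T_{x'}(g)}&\le4\nm{x-x'}.
\end{align*}
\item[(b)] $\nm{\sym(x^\top T_x(g))}\le2\nm{N(x)}$.
\item[(c)] If $\nm{N(x)}<1$, then $\nm{x-\Proj_\St(x)}\le\nm{N(x)}$.
\item[(d)] For $z,z'\in\St(d,r)$,
\[
f(z')\le f(z)+\langle\grad f(z),z'-z\rangle+\nm{z'-z}^2 .
\]
\end{itemize}
\end{lemma}

\begin{proof}
For (a), change one factor at a time and use $\nm{AB}\le\nm{A}_2\nm{B}$.

For (b), let $S=\sym(x^\top g)$, so $\nm{S}\le2$. Then
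\[
\sym(x^\top T_x(g))=S-\sym(x^\top xS)=-\sym(N(x)S).
\]

For (c), every singular value $s$ of $x$ is positive and satisfies $|s-1|\le|s^2-1|$.

For (d), let $H=z'-z$ and $S=\sym(z^\top\nabla f(z))$. Feasibility of both points gives $2\,\sym(z^\top H)=-H^\top H$. Since $\nm{S}_2\le1$,
\[
\langle zS,H\rangle=-\tfrac12\langle S,H^\top H\rangle\le\tfrac12\nm{H}^2 .
\]
Insert $\nabla f(z)=\grad f(z)+zS$ into the smoothness bound $f(z')\le f(z)+\langle\nabla f(z),H\rangle+\frac12\nm{H}^2$.
\end{proof}

We also need the lower bounds of Arjevani, Carmon, Duchi, Foster, Srebro and Woodworth. We state them in the constant-probability form established in their proof.

\begin{lemma}[{\cite[Theorem 3 and its proof]{arjevani}}]\label{lem:arj}
There is $c>0$ such that the following holds for every sufficiently small $\epsilon'$. There are $m'=\mathrm{poly}(1/\epsilon')$ and a distribution over functions $F:\R^{m'}\to\R$ with $1$-Lipschitz gradient and $F(0)-\inf F\le1$. Each comes with an oracle that returns $F(y)$ and an unbiased gradient estimate of variance at most $1$. For any randomized algorithm, with probability at least $1/2$, each of its first $c\,\epsilon'^{-4}$ queries $y$ satisfies $\nm{\nabla F(y)}\ge\epsilon'$. The same holds with $c\,\epsilon'^{-3}$ for oracles that are mean-square $1$-Lipschitz and accept two points per sample.
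\end{lemma}

\subsection{Proofs in Section \ref{sec:track}}

\noindent\textbf{Proof of Lemma \ref{lem:sample}:}
An exact product splits into $\lceil d/r\rceil$ products of order $r$ and costs $\cO(dr^{1+\beta})$. We may therefore assume that $s<r$ and that $\Sigma\triangleq\sum_j\nm{a_j}\nm{b_j}$ is positive.

Each sampled matrix has mean $AB$ and norm exactly $\Sigma\le\nm{A}\nm{B}$. The error of the average thus has expectation at most $\Sigma/\sqrt s$. Changing one index changes the error by at most $2\Sigma/s$. By McDiarmid's inequality, with probability at least $1-e^{-\lambda}$ the error is at most
\[
(1+\sqrt{2\lambda})\,\Sigma/\sqrt s\le\sqrt{6\lambda}\,\Sigma/\sqrt s\le t,
\]
where we used $\lambda\ge1$.

The weights cost $\cO(dr)$, and each of the $s<r$ draws costs $\cO(d)$. The output is a product with inner dimension $s$ and outer dimensions at most $d$ and $r$. It splits into at most $\lceil d/s\rceil\lceil r/s\rceil$ products of order $s$, and so it costs $\cO(dr\,s^\beta)$. \qed

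\medskip
\noindent\textbf{Proof of Theorem \ref{thm:track}:}
The two products sampled in \eqref{eq:tracker} sum to $A_kB_k-A_{k^-}B_{k^-}$. Along the chain $k,k^-,\ldots$, the level $\ell(\cdot)$ strictly increases until the chain reaches $0$. Hence
\[
\nm{C_k-A_kB_k}\le2\sum_{\ell\ge0}t_\ell=\frac{\pi^2}{12}\tau\le\tau .
\]

The cost bound $\cO(Kdr^{\omega-1})$ is immediate from Lemma \ref{lem:sample}. For the other bounds, let
\[
Y_k\triangleq\big(\nm{A_k-A_{k^-}}^2+\nm{B_k-B_{k^-}}^2\big)/\tau^2 .
\]
Both calls at step $k$ have $s\le1+96\lambda R^2(\ell(k)+1)^4Y_k$. Let $\mathcal I_\ell\triangleq\{1\le k<K:\ell(k)=\ell\}$. The total cost is at most a constant times
\begin{equation}\label{eq:cost}
dr\Big[K+(\lambda R^2)^\beta\sum_{\ell\le\log_2K}(\ell+1)^{4\beta}\sum_{k\in\mathcal I_\ell}Y_k^\beta\Big].
\end{equation}

We have $|\mathcal I_\ell|\le K2^{-\ell}$. The intervals $(k^-,k]$ with $k\in\mathcal I_\ell$ are disjoint and have length $2^\ell$. Cauchy-Schwarz on each interval gives
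\begin{equation}\label{eq:level}
\sum_{k\in\mathcal I_\ell}Y_k\le2^\ell KV .
\end{equation}
By concavity of $y\mapsto y^\beta$,
\[
\sum_{k\in\mathcal I_\ell}Y_k^\beta\le(K2^{-\ell})^{1-\beta}(2^\ell KV)^\beta=KV^\beta\,2^{(2\beta-1)\ell}.
\]
If $\omega<5/2$, then $2\beta-1<0$ and $\sum_\ell(\ell+1)^{4\beta}2^{(2\beta-1)\ell}$ converges. This proves the first bound.

If $\omega=3$, then $\beta=1$. Combining \eqref{eq:level} with $Y_k\le8R^2/\tau^2$ gives
\[
\sum_{k\in\mathcal I_\ell}Y_k\le K\min\{2^\ell V,\ 8\cdot2^{-\ell}R^2/\tau^2\}.
\]
For $a,b\ge0$ we have $\sum_{\ell\ge0}\min\{2^\ell a,2^{-\ell}b\}\le4\sqrt{ab}$, by summing a geometric series on each side of the crossing point. Substituting into \eqref{eq:cost} proves the second bound. \qed

\subsection{Proofs in Section \ref{sec:safe}}

\noindent\textbf{Proof of Proposition \ref{prop:safe}:}
The bounds \eqref{eq:inv} hold at $k=0$. Assume them at $k$, drop that index, and write $x=\bar x_k$ and $N=N(x)$. The matrices $x$ and $x_i$ have spectral norm at most $2$.

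\emph{Accuracy of the directions.} Since $x_i=x_0+e_i$ and $x_0^\top x_0=I_r$, Theorem \ref{thm:track} gives
\begin{equation}\label{eq:SM}
\nm{S_i-\sym(x_i^\top g_i)}\le\tau,\qquad\nm{M_i-N(x_i)}\le\tau .
\end{equation}
It also gives $\nm{v_i-(g_i-x_iS_i)}\le\tau$ and $\nm{w_i-x_iM_i}\le\tau$. Thus $v_i$ and $w_i$ are within $3\tau$ of $T_{x_i}(g_i)$ and $x_iN(x_i)$, respectively. By Lemma \ref{lem:basic}(a) and $\nm{x_i-x}\le2\tau$,
\begin{equation}\label{eq:vw}
\nm{v_i-T_x(g_i)}\le11\tau,\qquad\nm{w_i-xN}\le29\tau .
\end{equation}
In particular, $\nm{w_i}/2\le(128+29)\tau/2\le79\tau$. The displacement $H_i\triangleq u_i+w_i/2$ therefore satisfies $\nm{H_i}\le1.08\delta$.

\emph{Consensus.} We have $\bar x_{k+1}=x-\bar H$. Since $(Q-J)\one=0$,
\[
x_{i,k+1}-\bar x_{k+1}=\sum_j(Q-J)_{ij}(x_j-x-H_j).
\]
By \eqref{eq:rows}, the norm of this difference is at most $\eta(2\tau+1.08\delta)\le1.1\tau\le2\tau_{k+1}$. It follows that $\nm{x_{i,k+1}-x_{i,k}}\le1.08\delta+4\tau\le2\delta$.

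\emph{Feasibility.} Expanding $N(x-\bar H)$ gives
\[
N(\bar x_{k+1})=\big[N-\sym(x^\top\bar w)\big]-2\,\sym(x^\top\bar u)+\bar H^\top\bar H .
\]
Since $x^\top xN=N+N^2$, the bracket has norm at most $\nm{N}^2+58\tau$ by \eqref{eq:vw}. Each $u_i$ equals $v_i$ times a scalar in $[0,\eta]$. Lemma \ref{lem:basic}(b) and \eqref{eq:vw} then give
\[
\nm{2\,\sym(x^\top\bar u)}\le2\eta(2\nm{N}+22\tau)\le0.3\tau .
\]
Finally, $\delta\le\eta$ gives $\nm{\bar H}^2\le1.17\tau$ and $\nm{N}^2\le4096\eta^2\tau\le0.01\tau$. Altogether $\nm{N(\bar x_{k+1})}\le60\tau\le64\tau_{k+1}$, which completes the induction.

Lemma \ref{lem:basic}(c) now gives $\nm{\bar x_k-z_k}\le64\tau_k$ for all $k$. This proves the first bound in \eqref{eq:shadow}. For the second,
\[
\nm{z_{k+1}-z_k+\bar u_k}\le128\tau_k+\nm{\bar w_k}/2\le207\tau_k\le\delta_k/4 .
\]
\qed

\medskip
\noindent\textbf{Proof of Lemma \ref{lem:gt}:}
Write $|X|\triangleq(\E\nm{X}^2)^{1/2}$ and $a_k\triangleq\max_i|y_{i,k}-\bar y_k|$. We claim that $a_k\le\delta_k$.

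We have $Q^m-J=(Q-J)^m$ and $|h_{j,0}|\le1+\sqrt n\delta_0\le2\sqrt n$. Hence \eqref{eq:rows} gives $a_0\le2\eta^m\le2^{-m}\le\delta_0$.

For $k\ge1$, Proposition \ref{prop:safe} and \eqref{eq:noise} give
\[
|h_{j,k}-h_{j,k-1}|\le2\delta_{k-1}+2\sqrt n\,\delta_{k-1}\le4\sqrt n\,\delta_{k-1}.
\]
The difference $y_{i,k}-\bar y_k$ equals
\[
\sum_j(Q-J)_{ij}\big(y_{j,k-1}-\bar y_{k-1}+h_{j,k}-h_{j,k-1}\big).
\]
By induction, $a_k\le\eta a_{k-1}+4\eta\delta_{k-1}\le5\eta\delta_{k-1}\le\delta_k$. This proves the claim.

Mixing preserves averages, so $\bar y_k=\bar h_k$. By \eqref{eq:shadow} and \eqref{eq:noise}, we have $|\bar h_k-\nabla f(z_k)|\le\delta_k+66\tau_k\le2\delta_k$. Thus $|y_{i,k}-\nabla f(z_k)|\le3\delta_k$. Clipping projects onto a ball that contains $\nabla f(z_k)$, so it does not increase this error.

With exact gradients, the same proof applies to every realization, with $\nm{\cdot}$ in place of $|\cdot|$. \qed

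\medskip
\noindent\textbf{Proof of Lemma \ref{lem:descent}:}
Drop the index $k$ and let $G=\grad f(z)$. Use \eqref{eq:vw}, Lemma \ref{lem:basic}(a), the bound $\nm{\bar x-z}\le64\tau$ and the fact that $T_z$ is an orthogonal projector. These give
\begin{align*}
\nm{v_i-G}&\le11\tau+256\tau+\nm{g_i-\nabla f(z)}\\
&\le\delta+\nm{g_i-\nabla f(z)}.
\end{align*}
By the definition of clipping,
\[
\langle v_i,u_i\rangle=\min\{\eta\nm{v_i}^2,\delta\nm{v_i}\}\ge\delta\nm{v_i}-\frac{\delta^2}{4\eta}.
\]
As in the analysis of normalized gradient steps \cite{cm}, the bound $\nm{u_i}\le\delta$ now yields
\[
\langle G,u_i\rangle\ge\delta\nm{G}-2\delta\nm{v_i-G}-250\delta^2 .
\]
Averaging over $i$ gives $\langle G,\bar u\rangle\ge\delta\nm{G}-2\delta E_k-252\delta^2$. By Lemma \ref{lem:basic}(d) and \eqref{eq:shadow},
\[
f(z_{k+1})\le f(z_k)-\langle G,\bar u\rangle+\tfrac\delta4\nm{G}+\tfrac{25}{16}\delta^2 .
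\]
The last two inequalities prove the lemma. \qed

\subsection{Proofs in Section \ref{sec:global}}

\noindent\textbf{Proof of Theorem \ref{thm:global}:}
The algorithm multiplies by $Q$ at most $2K+m$ times, which gives the round count. For the rest we work with the corrected run.

\emph{Gradient estimates.} We verify \eqref{eq:noise}. It is trivial under (G1). Under (G2), the batch size gives $\E\nm{\zeta_{i,k}}^2\le n\delta^2$. Under (G3), the error $\zeta_{i,k}$ is the sum of the martingale differences since the last reset. Steps have length at most $2\delta$, so
\[
\E\nm{\zeta_{i,k}}^2\le\nu^2/b_1+4q\delta^2/b_2\le n\delta^2 .
\]
In both models, the agents sample independently given the past. Their errors are therefore uncorrelated, and $\E\nm{\bar\zeta_k}^2\le\delta^2$. The numbers of calls are $K\lceil\nu^2/(n\delta^2)\rceil$ under (G2) and at most $\lceil K/q\rceil b_1+2Kb_2$ under (G3). These have the stated orders.

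\emph{Stationarity.} Let $Z\triangleq\sum_{k<K}(2\delta E_k+254\delta^2)$. By Lemma \ref{lem:gt} and $\epsilon^2\le\Delta$,
\[
\E Z\le260K\delta^2\le260(10^{-4}\Delta+10^{-12}\epsilon^2)\le\Delta/30 .
\]
Summing Lemma \ref{lem:descent} from $z_0=x_0$ gives
\begin{gather*}
\max_{k\le K}f(z_k)\le f(x_0)+Z,\\
\frac{3\delta}4\sum_{k<K}\nm{\grad f(z_k)}\le\Delta+Z .
\end{gather*}
Since $K\delta\ge100\Delta/\epsilon$, the expected gradient norm at the output index is at most $\epsilon/50$. By Markov's inequality, outside an event of probability $1/50+1/30$ this norm is at most $\epsilon$ and $Z\le\Delta$. As $66\eta\delta\le\epsilon$, the output is then an $\epsilon$-solution by \eqref{eq:shadow}.

\emph{Overhead.} Suppose that $Z\le\Delta$. Then $\nm{z_k-x_0}\le D$ for all $k$. Also, \eqref{eq:shadow} gives $\nm{z_k-x_0}\le\frac54K\delta\le125\Delta/\epsilon+1$. Thus $\nm{e_{i,k}}=\cO(R)$. By \eqref{eq:inv} and \eqref{eq:SM}, the other tracker inputs satisfy $\nm{g_{i,k}}\le1$, $\nm{S_{i,k}}\le3$ and $\nm{M_{i,k}}\le1$.

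We bound the increments without conditioning on $Z$. With $\tau=\eta\delta$, Proposition \ref{prop:safe}, Lemma \ref{lem:gt} and \eqref{eq:SM} give
\begin{align*}
\nm{e_{i,k}-e_{i,k-1}}&\le2\delta,\\
(\E\nm{g_{i,k}-g_{i,k-1}}^2)^{1/2}&\le3\delta+\tfrac54\delta+3\delta,\\
\nm{S_{i,k}-S_{i,k-1}}&\le2\tau+2\delta+2\nm{g_{i,k}-g_{i,k-1}},\\
\nm{M_{i,k}-M_{i,k-1}}&\le2\tau+8\delta .
\end{align*}
Because $\eta$ is an absolute constant, each of the $4n$ trackers has $\E V=\cO(1)$. Outside an event of probability $1/50$, the average of these $4n$ values of $V$ is $\cO(1)$.

Now apply Theorem \ref{thm:track}, whose cost bounds hold for every realization. Use $\lambda=\cO(\log2nK)$, $\tau=\Theta(\epsilon)$ and $\max\{V^\beta,\sqrt V\}\le1+V$. This gives both overhead bounds.

Including the event that the actual and corrected runs differ, the total failure probability is at most $3/50+1/30<0.1$. \qed

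\medskip
\noindent\textbf{Proof of Corollary \ref{cor:free}:}
Here $K=\cO(\epsilon^{-2})$ and $R=\cO(\epsilon^{-1})$. Since $2+2\beta=2.752<2.76$, the overhead is $\cO(dr\,\epsilon^{-2.76})$. Messages contribute $\cO(dr\,\epsilon^{-2})$. Oracle replies contribute $dr$ times the counts in Theorem \ref{thm:global}. \qed

\medskip
\noindent\textbf{Proof of Theorem \ref{thm:lower}:}
Take $F$ from Lemma \ref{lem:arj} with $\epsilon'=34\epsilon$.

\emph{Bounding the gradient.} Let $\psi\triangleq\sqrt{F-F(0)+2}\ge1$. Smoothness gives $\nm{\nabla F}^2\le2(F-\inf F)\le2\psi^2$. Hence $\nabla\psi=\nabla F/(2\psi)$ has norm at most $1/\sqrt2$.

If $G(y)$ is the stochastic gradient of $F$, then $G(y)/(2\psi(y))$ is unbiased for $\nabla\psi(y)$. It has variance at most $1$ and can be computed from the oracle's reply and $F(0)$. We have
\[
\frac{G(y)}{\psi(y)}-\frac{G(y')}{\psi(y')}=\frac{G(y)-G(y')}{\psi(y)}+\frac{G(y')}{\psi(y')}\cdot\frac{\psi(y')-\psi(y)}{\psi(y)} .
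\]
With $\nabla F$ in place of $G$, this identity shows that $\nabla\psi$ is $1$-Lipschitz. Since $\E\nm{G}^2\le3\psi^2$, it also shows that $G/(2\psi)$ is mean-square $2$-Lipschitz whenever $G$ is mean-square $1$-Lipschitz.

\emph{Embedding.} Let $b=\lceil36/\epsilon^2\rceil$ and $r_0=m'b$. For $y\in\R^{m'}$, define $\mathcal Uy\in\R^{d\times r}$ as follows. Rows $r+1,\ldots,2r$ form a diagonal matrix in which each $y_j/\sqrt b$ occurs $b$ times, in fixed positions. All other entries are zero. Then $\mathcal U$ is a linear isometry, and
\[
x_0^\top\mathcal Uy=0,\qquad\nm{\mathcal Uy}_2\le\nm{y}/\sqrt b .
\]
With $\mathcal U^*$ the adjoint of $\mathcal U$, set
\[
f(x)\triangleq\psi(\mathcal U^*x)+\epsilon\sqrt{1+\nm{x-x_0}^2}.
\]
The gradient of the second term has norm at most $\epsilon$ and is $\epsilon$-Lipschitz. Also $f(x_0)=\sqrt2+\epsilon$ and $f\ge1+\epsilon$. So $f$ is an instance with $L=3$ and $\Delta=\nu=1$. One call to its oracle is simulated by one call for $F$.

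\emph{Reduction.} Let $x$ be an $\epsilon$-solution, with $z$ as in Definition \ref{def:sol}. Then $f(z)\le4$, so $\psi(\mathcal U^*z)\le4$ and $\nm{z-x_0}\le3/\epsilon$. For $a=\nabla\psi(\mathcal U^*z)$,
\[
\nm{z\,\sym(z^\top\mathcal Ua)}\le\nm{(z-x_0)^\top\mathcal Ua}\le\frac{3\nm{a}}{\epsilon\sqrt b}\le\frac{\nm{a}}2 .
\]
Therefore $\epsilon\ge\nm{\grad f(z)}\ge\nm{a}/2-\epsilon$, so $\nm{a}\le4\epsilon$. It follows that $\nm{\nabla F(\mathcal U^*z)}\le32\epsilon$ and $\nm{\nabla F(\mathcal U^*x)}\le33\epsilon<\epsilon'$.

Run the algorithm through this simulation, with additional queries at $0$ and at $\mathcal U^*x$. With probability at least $0.9$, it queries a point where $\nm{\nabla F}<\epsilon'$. Lemma \ref{lem:arj} gives both lower bounds. \qed

\subsection{Proofs in Section \ref{sec:pl}}

\noindent\textbf{Proof of Theorem \ref{thm:pl}:}
Consider the corrected run. Since $\mu\le1$ and $\mu\Delta\le1$, condition \eqref{eq:steps} holds. By \eqref{eq:shadow},
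\[
\nm{z_k-x_0}\le\frac54\cdot\frac{\delta_0}{1-\theta}=\frac{15}4\sqrt{\Delta/\mu}.
\]
Hence Assumption \ref{as:pl} applies at every $z_k$.

Let $\Gamma_k\triangleq f(z_k)-f^*\ge0$. Lemmas \ref{lem:gt} and \ref{lem:descent}, with $\frac34\sqrt2\ge1$, give
\[
\Gamma_{k+1}\le\varphi_k(\Gamma_k),\qquad\varphi_k(\Gamma)\triangleq\Gamma-\delta_k\sqrt{\mu\Gamma}+260\delta_k^2 .
\]
Put $\Delta_k\triangleq\Delta\theta^{2k}$, so that $\delta_k=\eta\sqrt{\mu\Delta_k}$. The function $\varphi_k$ is convex on $[0,\Delta_k]$, and
\begin{align*}
\varphi_k(0)&=260\eta^2\mu\Delta_k\le\theta^2\Delta_k,\\
\varphi_k(\Delta_k)&=(1-0.74\,\eta\mu)\Delta_k\le\theta^2\Delta_k .
\end{align*}
By induction, $\Gamma_k\le\Delta_k$. The bound on $\nm{x_{i,k}-z_k}$ follows from \eqref{eq:shadow}.

It remains to bound the overhead. Within a block, $\delta_k$ varies by a factor of at most $\theta^{-3\kappa/\eta}\le4$. The increment bounds in the proof of Theorem \ref{thm:global} now hold for every realization, with $\delta_{k-1}$ and $\tau_{k-1}$ in place of $\delta$ and $\tau$. Thus every tracker has $V=\cO(1)$ in every block. Its inputs have norm $\cO(1+\sqrt{\Delta/\mu})$. By Theorem \ref{thm:track}, a block costs
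\[
\cO\big(dr^{\omega-1}+\kappa\,dr\,((1+\Delta/\mu)\lambda)^\beta\big),
\]
including its four exact products. There are $\cO(\log(2\Delta/\epsilon))$ blocks. The actual run coincides with the corrected run with probability at least $0.98$, which completes the proof. \qed

\end{document}
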